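# The Exact Minimax Risk of the Two-Way Node Popularity Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Two-Way Node Popularity Model (TNPM) describes an $n\times m$ directed or bipartite network whose mean matrix splits into $K\times L$ unknown blocks of rank one. The existing bound on the squared estimation error has order $KL(n\log K+m\log L)$, and the results for related models hold only up to unspecified constants. We determine the minimax risk together with its leading constant. For Gaussian edges, and for dense or sparse edges with arbitrary distributions on $[0,1]$, it is asymptotic to $\nu(nL+mK+2n\log K+2m\log L)$, where $\nu$ is the largest possible edge variance. This holds under a mild size condition whenever either the linear or the logarithmic terms dominate, and it can fail when they are comparable. A single estimator attains the risk without knowing $K$ or $L$. For general sub-Gaussian edges with bounded means, we obtain the same coefficient of $nL+mK$, with an explicit remainder.

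**Keywords:** Aggregation, Bipartite network, Directed network, Minimax risk, Node popularity

## 1 Introduction

Block models are a standard way of estimating connection probabilities from one observed network, including directed and bipartite ones (Rohe et al., 2016). Sengupta and Chen (2018) let each node have a separate popularity in each community, which gives the Popularity Adjusted Block Model (PABM). Jing et al. (2024) extend this idea to directed and bipartite networks with sub-Gaussian weights, and call the result the TNPM.

Two quantities govern estimation in the TNPM:
$$D=nL+mK,\qquad H=n\log K+m\log L. \tag{1}$$
The first counts the popularity parameters, and the second is the entropy of the labels. For variance proxy $\sigma^2$, Theorem 2 of Jing et al. (2024) bounds the squared Frobenius risk of penalized least squares by a multiple of
$$\sigma^2\big[D+KL\log(2KL)+KL\{H+\log(nm)\}\big]. \tag{2}$$
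No lower bound is given there.

The closest earlier result is due to Noroozi et al. (2021). For the undirected Bernoulli PABM they obtain the order $nK+K^2\log n$. When $K$ is known, the probabilities are at most $\rho$ and the communities are large, they obtain $\rho nK+K^2+n\log K$. Minimax orders are known for block-constant matrices (Gao et al., 2015, 2016; Klopp et al., 2017). Later work on the PABM concerns the recovery of labels (Koo et al., 2023; Yuan et al., 2025; Dreveton et al., 2025).

None of these papers identifies the leading constant of the estimation risk. Sharp constants are available for low-rank denoising (Donoho and Gavish, 2014; Gavish and Donoho, 2017), but that problem has no hidden labels. In the TNPM one must choose among $K^nL^m$ labelings without losing a constant factor, and the blocks may have any shape and any signal strength.

We make three contributions.

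- We construct a Two-Stage Aggregation (TSA) estimator and bound its risk in finite samples, for Gaussian and for bounded edges. No balance, separation or signal-strength condition is needed.
- We prove matching lower bounds, so that the minimax risk is $(1+o(1))\,\nu(D+2H)$ when $H/D$ tends to $0$ or $\infty$. For Gaussian edges with $n=m$, $K=L\to\infty$ and $K=o(n)$, the bound (2) has order $\sigma^2nK^2\log K$, whereas the minimax risk is $(2+o(1))\sigma^2nK$.
- We obtain the sharp coefficient of $D$ for heteroskedastic sub-Gaussian edges with bounded means. We also show that least squares can lose a factor of two even when $K$ and $L$ are known.

Our estimator ranges over all labelings, as does the exact minimizer to which (2) applies. It is not a polynomial-time method, and we report no numerical studies. The sharp bounds concern expected loss. The exact constant remains open when $H$ and $D$ are comparable, which includes fixed $K,L\ge2$.

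Section 2 fixes the model, Section 3 builds the estimator, and Section 4 states the results. Appendices A and B contain the proofs.

## 2 Two-Way Node Popularity Model

We observe a matrix $A\in\mathbb R^{n\times m}$ with independent entries and mean $P$. For $K\in[n]$ and $L\in[m]$, let $\mathcal P(K,L)$ be the set of matrices
$$P_{ij}=\Lambda_{iz_j}\widetilde\Lambda_{jc_i},\qquad c\in[K]^n,\quad z\in[L]^m,\quad \Lambda\in\mathbb R^{n\times L},\quad \widetilde\Lambda\in\mathbb R^{m\times K}.$$
Write $n_k$ and $m_l$ for the community sizes, which may be zero. Each block $P^{(k,l)}\in\mathbb R^{n_k\times m_l}$ has rank at most one. With $N_{kl}=n_k+m_l$, we have $\sum_{k,l}N_{kl}=D$.

Throughout, $\Pi_1(Y)$ is a best rank-one approximation of $Y$, and $C$ is an absolute constant that may change between occurrences. We consider three kinds of edges.

**Assumption G (Gaussian).** $A_{ij}\sim\mathcal N(P_{ij},\sigma^2)$ with $\sigma$ known, and $P$ need not be bounded. We set $\nu=\sigma^2$, $\gamma=2$ and, by convention, $\rho=1$.

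**Assumption B (bounded).** $A_{ij}\in[0,1]$ and $P_{ij}\le\rho$ for a given $\rho\in(0,1]$. We set $\nu=\max_{0\le y\le\rho}y(1-y)$ and $\gamma=3$. Note that $\rho/4\le\nu\le\rho$.

**Assumption S (sub-Gaussian).** For a known $M$, we have $|P_{ij}|\le M$ and $\mathbb E\exp\{y(A_{ij}-P_{ij})\}\le\exp(M^2y^2/2)$ for all real $y$. The variances are at most $\sigma^2\le M^2$, where $\sigma$ is unknown.

Assumption B covers binary edges and rescaled ratings, with a different distribution allowed for each pair. Under G or B, the minimax risk is
$$\mathcal R(K,L)=\inf_{\widehat P}\ \sup\ \mathbb E\|\widehat P-P\|_F^2 .$$
The supremum runs over all admissible laws of $A$ with $P\in\mathcal P(K,L)$. The infimum includes estimators that use $K$ and $L$.

## 3 Methodology

We fit every labeling on part of the data and combine the fits by sequential prediction on the rest.

The ingredients have a long history. Splitting a Gaussian observation by adding noise is due to Nemirovski (2000). Holding out node pairs is used by Li et al. (2020), and by Li and Le (2024) for mixing network estimators. Our combination step uses progressive mixtures (Catoni, 2004; Juditsky et al., 2008) and the aggregating algorithm of Vovk (1990).

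### 3.1 Partial Observation of the Network

For $s\in(0,1]$, a *level-$s$ rule* is an estimator $\mu$ that uses a fraction $s$ of the data, in the following sense.

Under G, draw an independent matrix $W$ of standard Brownian motions and put $X_r=rA+\sigma(W_r-rW_1)$ for $r\in[0,1]$. Then $(X_r-rP)/\sigma$ is a standard Brownian motion. A level-$s$ rule is a function of $(X_r)_{r\le s}$.

Under B or S, give each pair $e=(i,j)$ an independent uniform mark $U_e\in[0,1]$. The level-$s$ data are the triples $(e,U_e,A_e)$ with $U_e\le s$. A level-$s$ rule is a matrix whose entry $\mu_e$ depends only on the level-$s$ data at pairs other than $e$. Its entries lie in $[0,\rho]$ under B and in $[-M,M]$ under S.

In all cases we write $R(\mu)=\mathbb E\|\mu-P\|_F^2$.

### 3.2 The Aggregation Step

Let $(\mu^g)$ be a finite list of level-$s$ rules with prior probabilities $\pi_g$, and let $s<t\le1$. Set $\beta=2\nu$ under G and B, and $\beta=18M^2$ under S. We define the *aggregate at level $t$*, denoted $\bar\mu$.

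Under G, for $r\in[s,t]$, take normalized weights
$$w_g(r)\propto\pi_g\exp\Big[\sigma^{-2}\Big\{\langle\mu^g,X_r-X_s\rangle-\tfrac{r-s}{2}\|\mu^g\|_F^2\Big\}\Big].$$
Put $\bar\mu(r)=\sum_gw_g(r)\mu^g$ and $\bar\mu=(t-s)^{-1}\int_s^t\bar\mu(r)\,dr$.

Under B or S, order the pairs lexicographically and let $\Omega=\{e:s<U_e\le t\}$. To predict at $e$, delete $e$ from the data, evaluate the rules on what remains, and take normalized weights
$$w_{eg}\propto\pi_g\exp\Big\{-\beta^{-1}\sum_{e'\in\Omega,\ e'<e}(A_{e'}-\mu^g_{e'})^2\Big\}.$$
Under S, put $\bar\mu_e=\sum_gw_{eg}\mu^g_e$. Under B, define $\bar\mu_e\in[0,\rho]$ by
$$\exp(-\bar\mu_e^2/\beta)=\sum_gw_{eg}\exp\{-(\mu_e^g)^2/\beta\}. \tag{3}$$

### 3.3 The Two-Stage Aggregation Estimator (TSA)

Consider a nonempty $p\times q$ block, and put $N=p+q$. On this block let $Y=X_s/s$ under G, and $Y_e=A_e\mathbf 1\{U_e\le s\}/s$ otherwise. We use the following *block rules*, clipped to the permitted range under B and S.

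Under G, the rules are $\Pi_1(Y)$ and $j\sigma s^{-1/2}\hat u\hat v^T$ for $j=0,\dots,N$, where $\hat u,\hat v$ are the leading singular vectors of $Y$.

Under B, there are three types.

- **(B1)** For each $T\in\{\rho j/N:j\in[N^3]\}$, take $\mu_{ij}=T^{-1}\big(\sum_{j'\ne j}Y_{ij'}\big)\big(\sum_{i'\ne i}Y_{i'j}\big)$.
- **(B2)** Let $\tilde a\in[0,1]^p$ have entries that are multiples of $1/\lceil\sqrt N\rceil$, with $\|\tilde a\|_1\le N^{1/4}$. Let $O$ be $\tilde a\tilde a^T/\|\tilde a\|^2$ with its diagonal set to zero, and let $O=0$ if $\tilde a=0$. For each such $\tilde a$, take $\mu_{\cdot j}=\frac\rho2\tilde a+O(Y_{\cdot j}-\frac\rho2\tilde a)$.
- **(B3)** Take the rules (B2) with rows and columns exchanged.

Rule (B1) is a leave-one-out form of the Poisson likelihood estimator of Sengupta and Chen (2018). The other two handle blocks dominated by a few rows or columns.

Under S, there are two rules. One is zero. The other is $\mu_e=[\Pi_1(Y^{[e]})]_e$, where $Y^{[e]}$ is $Y$ with entry $e$ set to zero.

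Let $\mathcal L_{KL}$ list all choices of a labeling $(c,z)\in[K]^n\times[L]^m$ together with one block rule for each nonempty block. Each choice is a level-$s$ rule, and the length of the list does not depend on $s$.

> **Algorithm 1: TSA (Assumption G or B)**
>
> **Input:** $A$, and $\sigma$ or $\rho$.
>
> 1. Set $t=1-\frac12(n+m)^{-1/2}$.
> 2. For each $(K,L)\in[n]\times[m]$, put $\bar H=\log|\mathcal L_{KL}|$ and $\alpha=D^{1/\gamma}/\{D^{1/\gamma}+(2\bar H)^{1/\gamma}\}$. Form $\mathcal L_{KL}$ at level $s=\alpha t$, and let $\mu^{KL}$ be its aggregate at level $t$ under the uniform prior.
> 3. Let $\bar\mu$ be the aggregate of the $nm$ rules $\mu^{KL}$ at level $1$ under the uniform prior.
>
> **Output:** $\widehat P=\mathbb E(\bar\mu\mid A)$.

The final expectation is over the auxiliary randomness only, so $\widehat P$ is a function of $A$.

## 4 Minimax Results

### 4.1 Risk of the Estimated Connection Probability Matrix

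Define the effective block size $\tau=\rho D/(KL)=\rho(n/K+m/L)$. Under G it is always at least $1$.

**Theorem 1.** *Under Assumption G or B, for all $K,L$ with $\tau\ge1$ and all admissible $P\in\mathcal P(K,L)$, the TSA estimator satisfies*
$$\mathbb E\|\widehat P-P\|_F^2\le\big(1+C\tau^{-1/24}\big)\,\nu\,\big\{D^{1/\gamma}+(2H)^{1/\gamma}\big\}^{\gamma}. \tag{4}$$
*Under B there is also a version that does not use $\rho$. It satisfies (4) with the right side multiplied by $1+C/\log(n+m)$ and then increased by $C\log^2(n+m)$.*

**Remark 1:** The right side of (4) is at most $C\nu(D+H)$, so the factor $KL$ in (2) disappears. In sparse networks both terms scale with $\rho$, whereas the label term of Noroozi et al. (2021) does not.

### 4.2 Lower Bounds and the Exact Risk

In this subsection all parameters may vary along a sequence.

**Theorem 2.** *Under Assumption G or B, suppose that $D+H=o(\rho nm)$.*

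*(i) We have $\mathcal R(K,L)\ge(1-o(1))\,\nu D$.*

*(ii) If $H/D\to\infty$, then $\mathcal R(K,L)\ge(2-o(1))\,\nu H$.*

*Both bounds persist if all popularities must be positive and, under B, if all edges are Bernoulli.*

**Corollary 3.** *Under Assumption G or B, suppose that $D+H=o(\rho nm)$. If $H/D\to0$ or $H/D\to\infty$, then*
$$\mathcal R(K,L)=(1+o(1))\,\nu\,(nL+mK+2n\log K+2m\log L), \tag{5}$$
*and the TSA estimator attains this risk without knowing $K$ or $L$. With no condition on $H/D$, we still have $\mathcal R(K,L)\asymp\nu(D+H)$.*

**Remark 2:** Since $H/D\le\max\{(\log K)/L,(\log L)/K\}$, we have $H/D\to0$ whenever $K$ and $L$ diverge at polynomially comparable rates. Under G with $K=L$ fixed and $n,m\to\infty$, Theorems 1 and 2 place $\mathcal R/(\sigma^2D)$ asymptotically between $1$ and $\{1+\sqrt{2(\log K)/K}\}^2$.

The condition on $H/D$ cannot be removed from (5).

**Proposition 4.** *Under Assumption G, let $L\to\infty$, $2(\log K)/L\to\mathrm e^2-3$, $m\ge KL$ and $mK=o(n)$. Then*
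$$\liminf\frac{\mathcal R(K,L)}{\sigma^2(D+2H)}\ge\frac{\mathrm e^2-1}{\mathrm e^2-2}>1.18 .$$

### 4.3 General Sub-Gaussian Edges

Under S, fix $\epsilon\in(0,1/2]$ and form all the lists $\mathcal L_{KL}$ at level $1-\epsilon$. Aggregate them once at level $1$, using the prior that picks $(K,L)$ uniformly and then a member of $\mathcal L_{KL}$ uniformly. Let $\widehat P_\epsilon$ be the conditional expectation of the result given $A$.

**Theorem 5.** *Under Assumption S, let $P\in\mathcal P(K,L)$. Put $x_{kl}=\|P^{(k,l)}\|_F/M$ and $V=\sum_{k,l}\min\{x_{kl}^2,\,N_{kl}^2/x_{kl}^2\}$, where zero blocks contribute zero. Then*
$$\mathbb E\|\widehat P_\epsilon-P\|_F^2\le(\sigma^2+C\epsilon M^2)D+C\epsilon^{-2}M^2\{H+KL+\log(nm)+V\}.$$

**Remark 3:** We always have $V\le D$. Suppose that $M/\sigma$ is fixed, the smallest community size diverges, and every nonzero block has mean squared entry at least a fixed multiple of $M^2$. Then $KL+V=o(D)$. If also $H=o(D)$, letting $\epsilon\to0$ slowly gives risk at most $(1+o(1))\sigma^2D$. The constant is the variance itself, not the variance proxy. It is optimal over this class, by the proof of Theorem 2(i) with Gaussian edges and $p_0=M$.

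### 4.4 Comparison with Least Squares

Part (i) below is a routine adaptation of the argument of Noroozi et al. (2021). We record it because it uses only the hypotheses behind (2). Part (ii) shows why a different estimator is used for (5).

**Proposition 6.** *(i) Let $P\in\mathcal P(K,L)$, and let the noise be sub-Gaussian with variance proxy at most $\sigma^2$. Minimize the least squares criterion over all numbers of communities, with penalty $C_0\sigma^2(D+H)$ for a large absolute constant $C_0$. For every $y\ge0$, the squared error is at most $C\sigma^2(D+H+y)$ with probability at least $1-2\exp(-y)$.*

*(ii) Under G, let $n=m$, $K=L\to\infty$ and $K=o(n)$. The least squares estimator over $\mathcal P(K,L)$ has maximum risk at least $(2-o(1))\mathcal R(K,L)$.*

## Appendix A. Proofs of the Upper Bounds

We use three standard facts.

- **(F1)** If two bounded Gaussian processes have equal means, and the first has smaller increment variances, then it has the smaller expected supremum (Adler and Taylor, 2007, Theorem 2.2.3).
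- **(F2)** A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. This is the Gaussian Poincaré inequality.
- **(F3)** If $Z\in\mathbb R^{p\times q}$ has independent centered entries with variance proxy at most $1$, then $\mathbb P\{\|Z\|_{op}>C(\sqrt N+y)\}\le2\exp(-y^2)$ for $y>0$ (Vershynin, 2018, Theorem 4.4.5). Hence $\mathbb E\|Z\|_{op}^4\le CN^2$ and $\mathbb E\exp(\|Z\|_{op}^2/C)\le\exp(N)$.

### A.1 The Cost of Aggregation

**Lemma 7.** *The aggregate is a level-$t$ rule, and for every $g$,*
$$R(\bar\mu)\le R(\mu^g)+\frac{\beta\log(1/\pi_g)}{t-s}.$$

**Proof.** The first claim holds by construction.

*Assumption G.* The computation is the one behind the identity of Duncan (1970). Condition on $(X_r)_{r\le s}$, so that the $\mu^g$ are fixed and $\bar\mu(r)$ is bounded. Let $\Phi_r$ be the normalizing sum of the weights. Then $\Phi_s=1$ and $d\Phi_r=\sigma^{-2}\Phi_r\langle\bar\mu(r),dX_r\rangle$. Itô's formula gives
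$$2\sigma^2\,\mathbb E\log\Phi_t=\mathbb E\int_s^t\big\{\|P\|_F^2-\|\bar\mu(r)-P\|_F^2\big\}\,dr .$$
Keeping only the $g$th term of $\Phi_t$, the left side is at least
$$2\sigma^2\log\pi_g+(t-s)\{\|P\|_F^2-\|\mu^g-P\|_F^2\}.$$
Rearrange, apply Jensen's inequality to the time average, and remove the conditioning.

*Assumptions B and S.* Condition on all marks and on the level-$s$ data. The variables $A_e$, $e\in\Omega$, remain independent with their original laws. Deleting a pair in $\Omega$ changes none of the $\mu^g$. For $e\in\Omega$, put
$$F_e(y)=\sum_gw_{eg}\exp\big[\{(y-\bar\mu_e)^2-(y-\mu^g_e)^2\}/\beta\big].$$
We claim that $\mathbb E F_e(A_e)\le1$ given the earlier entries in $\Omega$.

Under B, (3) says that $F_e(0)=1$. Consider the curve
$$a\mapsto\big(\exp\{-a^2/\beta\},\ \exp\{-(1-a)^2/\beta\}\big),\qquad a\in[0,\rho].$$
Its first coordinate decreases in $a$, and its slope is $-\frac{1-a}{a}\exp\{(2a-1)/\beta\}$. The slope is nondecreasing in $a$ because $\beta\ge2a(1-a)$. The curve is therefore the graph of a concave function, and Jensen's inequality gives $F_e(1)\le1$. Since $F_e$ is convex, $F_e\le1$ on $[0,1]$.

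Under S, put $\delta_g=\mu^g_e-\bar\mu_e$ and $y_g=2\delta_g(P_e-\bar\mu_e)/\beta$. Then $|y_g|\le4/9$ and $y_g^2\le16M^2\delta_g^2/\beta^2$. The $g$th exponential in $F_e(A_e)$ has expectation at most
$$\exp\{y_g-\delta_g^2/\beta+2M^2\delta_g^2/\beta^2\}\le\exp(y_g-y_g^2)\le1+y_g .$$
The claim follows from $\sum_gw_{eg}y_g=0$.

Thus $\mathbb E\log F_e(A_e)\le0$. The normalizing sums of the weights telescope, so
$$\sum_{e\in\Omega}\log F_e(A_e)\ge\log\pi_g+\beta^{-1}\sum_{e\in\Omega}\{(A_e-\bar\mu_e)^2-(A_e-\mu_e^g)^2\}.$$
Taking expectations gives
$$\mathbb E\sum_e\mathbf 1\{e\in\Omega\}\{(\bar\mu_e-P_e)^2-(\mu^g_e-P_e)^2\}\le\beta\log(1/\pi_g).$$
Both $\bar\mu_e$ and $\mu^g_e$ are independent of $U_e$. The left side therefore equals $(t-s)\{R(\bar\mu)-R(\mu^g)\}$. ∎

### A.2 Two Facts about Rank-One Matrices

Let $\theta=xuv^T\in\mathbb R^{p\times q}$, with $x>0$ and unit vectors $u,v$. The map $\mathcal TZ=Z-(I-uu^T)Z(I-vv^T)$ is an orthogonal projection of rank $N-1$. It satisfies $\|\mathcal TZ\|_F\le\|u^TZ\|+\|Zv\|$.

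**Lemma 8.** *For every matrix $Z$, $\ \|\Pi_1(\theta+Z)-\theta-\mathcal TZ\|_F\le20\|Z\|_{op}^2/x$.*

**Proof.** Put $\zeta=\|Z\|_{op}$, $\hat\theta=\Pi_1(\theta+Z)$, $\Delta=\hat\theta-\theta$ and $E=Z-\Delta$. The norm $\|E\|_{op}$ is the second singular value of $\theta+Z$, so it is at most $\zeta$. Hence $\|\Delta\|_{op}\le2\zeta$.

If $\zeta>x/4$, the left side is at most $2\sqrt2\zeta+2\zeta\le20\zeta^2/x$, because $\Delta$ has rank at most two.

Otherwise $u^T\hat\theta v\ge x/2$, and we write $\Delta-\mathcal TZ=(I-\mathcal T)\hat\theta-\mathcal TE$. Since $\hat\theta=(\hat\theta v)(u^T\hat\theta)/(u^T\hat\theta v)$,
$$\|(I-\mathcal T)\hat\theta\|_F=\frac{\|(I-uu^T)\Delta v\|\,\|u^T\Delta(I-vv^T)\|}{u^T\hat\theta v}\le\frac{8\zeta^2}x .$$
Let $\hat v$ be the right singular vector of $\hat\theta$. Then $E\hat v=0$ and $x\|(I-\hat v\hat v^T)v\|=\|\Delta(I-\hat v\hat v^T)\|_{op}\le2\zeta$. Hence $\|Ev\|\le2\zeta^2/x$. The same bound holds for $\|u^TE\|$, so $\|\mathcal TE\|_F\le4\zeta^2/x$. ∎

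Let $\Xi$ be a $p\times q$ standard Gaussian matrix, and define
$$\phi(x)=\mathbb E\|xuv^T+\Xi\|_{op},\qquad f(x)=(x^2+N+pq/x^2)^{1/2}.$$
The function $f$ is the known limiting location of the outlying singular value (Benaych-Georges and Nadakuditi, 2012). We need an error bound that is uniform in the shape of the block.

**Lemma 9.** *We have $\phi(x)\le f(x)+4$ for all $x>0$, and $\phi(x)\ge f(x)-C$ for $x^2\ge N$.*

**Proof.** By invariance, let $u$ and $v$ be the first coordinate vectors, and let $p\le q$.

*Upper bound.* For unit vectors, $\|ab^T-a'b'^T\|_F^2\le\|a-a'\|^2+\|b-b'\|^2$. By (F1), with independent standard Gaussian vectors $\xi,\xi'$,
$$\phi(x)\le\mathbb E\max_{\|a\|=\|b\|=1}\{xa_1b_1+\langle\xi,a\rangle+\langle\xi',b\rangle\}.$$
Let the subscript $-1$ remove the first coordinate. Then
$$\langle\xi,a\rangle\le\sqrt p\,\|a_{-1}\|+|\xi_1|+(\|\xi_{-1}\|-\sqrt p)_+ .$$
By (F2), each of the last two terms has mean at most $1$, and the same holds for $\xi'$. Finally, $xa_1b_1+\sqrt p\|a_{-1}\|+\sqrt q\|b_{-1}\|$ is the inner product of
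$$\big(\sqrt x\,a_1,\ \sqrt x\|a_{-1}\|,\ \sqrt{q/x}\big)\quad\text{and}\quad\big(\sqrt x\,b_1,\ \sqrt{p/x},\ \sqrt x\|b_{-1}\|\big).$$
The product of their norms is $f(x)$.

*Lower bound.* We use Gaussian bidiagonalization (Silverstein, 1985; see Bloemendal and Virág, 2013, for spiked matrices). Rotate the first column onto the first axis, then the rest of the first row, and continue alternately. At each step the untreated entries remain independent standard Gaussians. This gives an upper bidiagonal $p\times(p+1)$ matrix $\Gamma$ with the same operator norm, where
$$\Gamma_{11}\sim\|xu+\xi\|,\qquad\Gamma_{ii}\sim\chi_{p-i+1}\ \ (i\ge2),\qquad\Gamma_{i,i+1}\sim\chi_{q-i},$$
and $\chi_0=0$.

Let $J$ be the infinite upper bidiagonal matrix with $J_{11}=\sqrt{x^2+p}$, $J_{ii}=\sqrt p$ for $i\ge2$, and $J_{i,i+1}=\sqrt q$. By (F2), $(\mathbb E\Gamma_{ij})^2\ge\mathbb E\Gamma_{ij}^2-1$. Hence each of the two nonzero entries in row $i\le p$ of $J$ exceeds the corresponding entry of $\mathbb E\Gamma$ by at most $\sqrt{i+1}$.

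Put $r=\sqrt{pq}/x^2$, so that $r^2\le\min(1/4,p/N)$. The unit vector with coordinates $w_i=\sqrt{1-r^2}\,r^{i-1}$ satisfies
$$\|J^Tw\|^2=(1-r^2)(x^2+p)+(\sqrt p\,r+\sqrt q)^2=f(x)^2 .$$
Let $w'$ consist of the first $p$ coordinates of $w$. This truncation changes $J^Tw$ by at most $\sqrt{2N}\,r^p\le\sqrt{2p}\,2^{1-p}\le\sqrt2$ in norm. All entries involved are nonnegative, so
$$\phi(x)\ge\|(\mathbb E\Gamma)^Tw'\|\ge f(x)-\sqrt2-\sum_{i\ge1}2^{1-i}\sqrt{2(i+1)}.\qquad∎$$

### A.3 The Risk in One Block

**Lemma 10.** *Under G or B, a $p\times q$ block has at most $\exp(CN^{7/8})$ block rules. If its mean $\theta$ has rank at most one, then one of these rules has risk on the block at most*
$$\nu s^{1-\gamma}\big(N+CN^{7/8}+4/\rho\big).$$

**Proof under G.** There are $N+2$ rules. Rescale so that $Y=\theta+\Xi$, and put $x=\|\theta\|_F$. It suffices to find a rule with risk at most $N+CN^{5/6}$.

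If $x^2\le N$, use zero. If $x^2\ge N^{4/3}$, Lemma 8 and (F3) bound the risk of $\Pi_1(Y)$ by $(\sqrt N+CN/x)^2\le N+CN^{5/6}$.

It remains to treat $N<x^2<N^{4/3}$. We may assume $N\ge4^6$, since otherwise zero again suffices. For every $y>0$ we have $f(y)f'(y)=y-pq/y^3$, and so
$$y^2\{1-f'(y)^2\}\le\frac{Ny^2+3pq}{f(y)^2}\le N. \tag{6}$$
Also $ff''=1-f'^2+3pq/y^4$. Together with (6), this gives $f''\le CN/x^3$ on $[3x/4,x]$.

Put $h=\sqrt{x^3/N}\le x/4$ and $\kappa=\mathbb E\langle u,\hat u\rangle\langle v,\hat v\rangle$. Testing against $\hat u$ and $\hat v$ shows that
$$\|Y-huv^T\|_{op}\ge\|Y\|_{op}-h\langle u,\hat u\rangle\langle v,\hat v\rangle .$$
Lemma 9 and Taylor's formula then give
$$h\kappa\ge\phi(x)-\phi(x-h)\ge f(x)-f(x-h)-C\ge hf'(x)-C .$$
Since $0\le f'(x)\le1$, the integer $j=\lfloor xf'(x)\rfloor$ lies in $\{0,\dots,N\}$. The risk of $j\hat u\hat v^T$ is
$$x^2-2jx\kappa+j^2\le x^2\{1-f'(x)^2\}+1+Cx^2/h\le N+CN^{5/6},$$
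by (6) and $x^2/h=\sqrt{Nx}$.

**Proof under B.** There are $N^3$ rules (B1). The rules (B2) are indexed by nonnegative integer vectors with sum at most $2N^{3/4}$, so there are at most $(p+1)^{2N^{3/4}}$ of them. The same argument applies to (B3), which proves the count.

Clipping only reduces the error, so we ignore it. Write $\theta=\rho ab^T$ with $a\in[0,1]^p$ and $b\in[0,1]^q$. The entries of $Y$ are independent with means $\theta_{ij}$. Their variances are at most $\psi(\theta_{ij})$, where
$$\psi(y)=y/s-y^2=s^{-2}(sy)(1-sy)\in[0,\nu/s^2]\quad\text{for }y\in[0,\rho].$$
We also use $\rho^2\le4\nu$.

*Case 1: $\|a\|_1\ge N^{1/4}$ and $\|b\|_1\ge N^{1/4}$.* Put $T_*=\rho\|a\|_1\|b\|_1$, and use (B1) with $T_*\le T\le(1+1/N)T_*$. Its two factors are independent, so
$$\mathbb E\mu_{ij}=\theta_{ij}\Big(1-\frac{a_i}{\|a\|_1}\Big)\Big(1-\frac{b_j}{\|b\|_1}\Big)\frac{T_*}{T}.$$
The total squared bias is therefore at most
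$$3\rho^2\Big(\frac{\|b\|_1}{\|a\|_1}+\frac{\|a\|_1}{\|b\|_1}+1\Big)\le C\nu N^{3/4}.$$

For independent variables $F$ and $G$,
$$\operatorname{Var}(FG)=\operatorname{Var}(F)(\mathbb EG)^2+\operatorname{Var}(G)(\mathbb EF)^2+\operatorname{Var}(F)\operatorname{Var}(G).$$
Apply this to the row sum and the column sum, divide by $T^2$, and sum over $(i,j)$. The first term contributes at most
$$\frac{\|b\|^2}{\|b\|_1^2}\sum_i\Big(\frac{\rho a_i\|b\|_1}s-\rho^2a_i^2\|b\|^2\Big)=\sum_i\psi\Big(\frac{\rho a_i\|b\|^2}{\|b\|_1}\Big)\le\frac{p\nu}{s^2}.$$
By symmetry, the second contributes at most $q\nu/s^2$. The third contributes at most $(T_*/s)^2/T^2\le4\nu/(\rho s^2)$.

*Case 2: $\|a\|_1<N^{1/4}$.* Use (B2), with $\tilde a$ obtained by rounding $a$ down. Then $\|a-\tilde a\|^2\le\|a\|_1/\sqrt N\le N^{-1/4}$. The error in column $j$ is
$$O(Y_{\cdot j}-\theta_{\cdot j})+\rho(b_j-\tfrac12)(O-I)\tilde a+\rho b_j(O-I)(a-\tilde a).$$
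The first two terms vanish if $\tilde a=0$. Otherwise put $h_i=\tilde a_i^2/\|\tilde a\|^2$. Then $\|O\|_F^2=1-\sum_ih_i^2$ and $[(O-I)\tilde a]_i=-h_i\tilde a_i$. The sum of the first two terms has second moment at most
$$\frac\nu{s^2}\Big(1-\sum_ih_i^2\Big)+\frac{\rho^2}4\sum_ih_i^2\le\frac\nu{s^2}.$$
Since $\|O\|_{op}\le1$, the third term has norm at most $4\sqrt\nu N^{-1/8}$. The risk on the block is thus at most $q\nu s^{-2}(1+4N^{-1/8})^2$.

The case $\|b\|_1<N^{1/4}$ is symmetric and uses (B3). ∎

### A.4 Proof of Theorem 1

For every labeling in $[K]^n\times[L]^m$, concavity gives
$$\sum_{k,l}N_{kl}^{7/8}\le D(KL/D)^{1/8}\le D\tau^{-1/8}.$$
Also $KL/\rho=D/\tau$. By Lemma 10, $\bar H\le H+CD\tau^{-1/8}$. Applying the lemma to the true labeling shows that some member of $\mathcal L_{KL}$ has risk at most $(1+C\tau^{-1/8})\nu Ds^{1-\gamma}$.

Lemma 7, with $s=\alpha t$, now gives
$$R(\mu^{KL})\le\frac{(1+C\tau^{-1/8})\,\nu}{t^2}\Big\{\frac{D}{\alpha^{\gamma-1}}+\frac{2\bar H}{(1-\alpha)^{\gamma-1}}\Big\}.$$
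By the choice of $\alpha$, the expression in braces equals $\{D^{1/\gamma}+(2\bar H)^{1/\gamma}\}^\gamma$. Moreover $(2\bar H)^{1/\gamma}\le(2H)^{1/\gamma}+CD^{1/\gamma}\tau^{-1/24}$. Hence
$$R(\mu^{KL})\le t^{-2}(1+C\tau^{-1/24})\,\nu\,\{D^{1/\gamma}+(2H)^{1/\gamma}\}^\gamma. \tag{7}$$
Since $\tau\le n+m\le D$, we have $t^{-2}\le1+C\tau^{-1/2}$. By Lemma 7, the second stage adds at most $4\nu\sqrt{n+m}\log(nm)\le C\nu D\tau^{-1/4}$. Taking the conditional expectation given $A$ does not increase the risk. This proves (4).

For unknown $\rho$, take $t=1-1/\{2\log(n+m)\}$. Run the first stage for every $\rho'\in\{j/(n+m)^2:j\in[(n+m)^2]\}$. Aggregate all the resulting rules as in the case $\rho=1$, at a cost of at most $C\log^2(n+m)$.

The condition $\tau\ge1$ implies $\rho\ge1/(n+m)$. Rounding $\rho$ up to the grid therefore multiplies $\nu$ by at most $1+1/(n+m)$ and does not decrease $\tau$. Apply (7) at this grid point. ∎

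### A.5 Proof of Theorem 5

Rescale so that $M=1$, and put $s=1-\epsilon$. On a block $\theta=xuv^T$, the zero rule has risk $x^2$. Suppose that $x>0$, and consider the other rule.

The entries of $Z=Y-\theta$ are independent and centered, with variance proxy at most $C$. Their variances are at most $(\sigma^2+\epsilon)/s\le\sigma^2+4\epsilon$. For a random matrix $F$, define the seminorm
$$\|F\|_\circ^2=\sum_e\mathbb E(F_e^2\mid U_e>s)\le\epsilon^{-1}\mathbb E\|F\|_F^2 .$$
Before clipping, the risk of the rule equals $\|\Pi_1(Y)-\theta\|_\circ^2$. By Lemma 8 and (F3),
$$\|\Pi_1(Y)-\theta\|_\circ\le\|\mathcal TZ\|_\circ+CN/(x\sqrt\epsilon).$$

Given $U_e>s$, we have $Z_e=-\theta_e$, and the other entries keep their laws. Hence
$$\|\mathcal TZ\|_\circ^2\le(\sigma^2+4\epsilon)N+\sum_e\mathcal T_{ee}^2\theta_e^2 .$$
For $e=(i,j)$ we have $\mathcal T_{ee}\le u_i^2+v_j^2$. The bound $|\theta_e|\le1$ gives $x^2u_i^2\le q$ and $x^2v_j^2\le p$. The last sum is therefore at most $2x^2(\sum_iu_i^6+\sum_jv_j^6)\le2N^2/x^2$.

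Using $(y+y')^2\le(1+\epsilon)y^2+(1+1/\epsilon)y'^2$, the better of the two rules has risk at most
$$(\sigma^2+C\epsilon)N+C\epsilon^{-2}\min(x^2,N^2/x^2).$$
Sum over the true blocks. Then apply Lemma 7 with $t-s=\epsilon$ and $\log(1/\pi_g)\le\log(nm)+H+KL\log2$. ∎

### A.6 Proof of Proposition 6

*(i)* Put $Z=A-P$. For a candidate labeling with quantities $D'$ and $H'$, let $\bar P$ be the blockwise rank-one approximation of $P$, and put $y'=y+H'+\log(nm)$. Consider the inequalities
$$\sum_{k,l}\|Z^{(k,l)}\|_{op}^2\le C\sigma^2(D'+y'),\qquad\langle Z,\bar P-P\rangle\le\sigma\sqrt{2y'}\,\|\bar P-P\|_F .$$
Each fails with probability at most $\exp(-y')$: the first by (F3) and the independence of the blocks, and the second by the sub-Gaussian tail bound. By a union bound, both hold for all candidates with probability at least $1-2\exp(-y)$.

Now take the selected labeling, with estimator $\widetilde P$ and error $r=\|\widetilde P-P\|_F$. Then $\|\bar P-P\|_F\le r$. The matrix $\widetilde P-\bar P$ has norm at most $2r$ and blocks of rank at most two. Thus $\langle Z,\widetilde P-P\rangle\le C\sigma r\sqrt{D'+H'+y}$. Comparing the penalized criterion at $\widetilde P$ and at $P$ gives
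$$r^2\le r^2/2+C\sigma^2(D'+H'+y)+C_0\sigma^2(D+H-D'-H').$$
The constant $C$ here does not depend on $C_0$, and any $C_0\ge C$ suffices.

*(ii)* At $P=0$, the loss is the maximum over labelings of $\sum_{k,l}\|A^{(k,l)}\|_{op}^2$. Take a balanced labeling. By the quarter-circle law, each of its $K^2$ terms has mean at least $(4-o(1))\sigma^2n/K$. The total is $(2-o(1))\sigma^2D$, and Corollary 3 applies. ∎

## Appendix B. Proofs of the Lower Bounds

Under B we use Bernoulli edges and put $p_0=\min(\rho,1/2)$, so that $\nu=p_0(1-p_0)$. Under G, let $p_0$ be any number with $p_0\ge\sigma$. In both cases $\nu/p_0^2\le2/\rho$.

### B.1 Proof of Theorem 2(i)

We use the van Trees argument (Gill and Levit, 1995). Fix labels with $n_k\ge n/(2K)$ and $m_l\ge m/(2L)$, and fix $\delta\in(0,1/2)$. For $c_i=k$ and $z_j=l$, let $P_{ij}=p_0a_{il}b_{jk}$.

Draw all the $a_{il}$ and $b_{jk}$ independently from the squared-cosine density on $[1-\delta,1]$. This density vanishes at the endpoints and has Fisher information $J_\delta=4\pi^2/\delta^2$. One edge carries Fisher information at most $I=p_0^2/\{(1-\delta)^2\nu\}$ about either of its two parameters.

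Fix $(i,j)$. Let $S_a$ and $S_b$ be the derivatives, with respect to $a_{il}$ and $b_{jk}$, of the log joint density of the data and the parameters. Only $A_{ij}$ depends on both parameters, so
$$\mathbb ES_a^2\le m_lI+J_\delta,\qquad\mathbb ES_b^2\le n_kI+J_\delta,\qquad\mathbb ES_aS_b\le I .$$
Put $S=S_a/m_l+S_b/n_k$ and $d=1/m_l+1/n_k$. Then $\mathbb ES^2\le Id(1+d+J_\delta d/I)$.

We may clip any estimator $\widehat P_{ij}$ to $[0,p_0]$. Integration by parts gives
$$\mathbb E\{(\widehat P_{ij}-P_{ij})S\}=p_0\,\mathbb E(b_{jk}/m_l+a_{il}/n_k)\ge(1-\delta)p_0d .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E(\widehat P_{ij}-P_{ij})^2\ge\frac{(1-\delta)^4\,\nu d}{1+d+J_\delta d/I}.$$
Uniformly over the blocks, $d\le2D/(nm)=o(\rho)$ and $1/I\le2/\rho$. The denominator therefore tends to $1$. The sum of $d$ over all pairs $(i,j)$ is $D$. Letting $\delta\to0$ completes the proof. ∎

### B.2 Proof of Theorem 2(ii)

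The argument parallels the one giving the constant $2$ for sparse normal means (Donoho and Johnstone, 1994).

Let $c$ be uniform on $[K]$. Given $c=k$, let $Y$ have density $\ell_k$ with respect to a probability measure $Q$. Write $\pi(k\mid Y)$ for the posterior. For any $\eta>0$,
$$\mathbb E\,\pi(c\mid Y)\le\mathbb P\{\ell_c(Y)>K^{1-\eta}\}+K^{-\eta}. \tag{8}$$
Indeed, the complementary event contributes at most $K^{-1}\sum_k\mathbb E_Q\{\pi(k\mid Y)K^{1-\eta}\}=K^{-\eta}$.

By symmetry, assume that $n\log K\ge m\log L$. Since $H/D\to\infty$, we have $(\log K)/L\to\infty$. Hence $K\to\infty$, and eventually $m\log L\le mK=o(H)$. It follows that $H\sim n\log K$ and $\log K=o(\rho m)$.

Put $\zeta=\sqrt{6(\log K)/m}$, which tends to zero. By Hoeffding's inequality and a union bound, there are $\omega_1,\dots,\omega_K\in\{\pm1\}^m$ with $|\langle\omega_k,\omega_{k'}\rangle|\le\zeta m$ for $k\ne k'$.

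Fix $\delta\in(0,1)$ and define $h>0$ by $mh^2=2(1-\delta)\nu\log K$. Then $h=o(p_0)$. Give each row an independent uniform label $c$ and the mean $(p_0-h)\mathbf 1+h\omega_c$. The resulting matrix lies in $\mathcal P(K,1)\subset\mathcal P(K,L)$, and its entries are eventually in $(0,p_0]$.

The rows are independent, so it suffices to study one row $Y$. Let $Q$ be the law with mean $(p_0-h)\mathbf 1$. Given $c$, $\log\ell_c(Y)$ is a sum of $m$ independent terms. For both Gaussian and Bernoulli edges, each term has mean $(1+o(1))h^2/(2\nu)$ and variance $O(h^2/\nu)$. By Chebyshev's inequality, $\log\ell_c(Y)/\log K\to1-\delta$ in probability. Then (8) with $\eta=\delta/2$ gives $\mathbb E\,\pi(c\mid Y)\to0$.

Let $\theta=h\omega_c$ and $\hat\theta=\mathbb E(\theta\mid Y)$. The Bayes risk of the row is
$$\mathbb E\|\theta\|^2-\mathbb E\langle\hat\theta,\theta\rangle\ge mh^2\{1-\zeta-\mathbb E\,\pi(c\mid Y)\}=(1-o(1))\,2(1-\delta)\nu\log K .$$
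Multiply by $n$ and let $\delta\to0$. ∎

### B.3 Proof of Corollary 3

The condition $D=o(\rho nm)$ implies $\tau\to\infty$. If $H/D$ tends to $0$ or $\infty$, the right side of (4) is $(1+o(1))\nu(D+2H)$, and Theorem 2 matches it.

In general, every subsequence has a further subsequence along which $H/D$ is bounded or tends to infinity. Along it, Theorem 2 gives $\liminf\mathcal R/\{\nu(D+H)\}>0$. Together with (4), this proves the last claim. ∎

### B.4 Proof of Proposition 4

Take $\sigma=1$ and fix $\lambda\in(0,\mathrm e^2-1)$. Index $KL$ of the columns by pairs $(k,l)$, and give the other columns mean zero. Assign column $(k,l)$ to in-community $l$, and set $\widetilde\Lambda_{(k,l),k'}=\mathbf 1\{k=k'\}$. Draw the row labels uniformly and the $\Lambda_{il}$ from $\mathcal N(0,\lambda)$, all independently.

A row then consists of groups $Y_1,\dots,Y_K\in\mathbb R^L$. Its mean $\theta$ is supported on group $c$, where it has law $\mathcal N(0,\lambda I_L)$. Relative to pure noise,
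$$\log\ell_c(Y)=\frac{\lambda\|Y_c\|^2}{2(1+\lambda)}-\frac L2\log(1+\lambda)=\frac L2\{\lambda-\log(1+\lambda)+o_P(1)\}.$$
Since $\lambda-\log(1+\lambda)<\mathrm e^2-3$, inequality (8) with a small fixed $\eta$ gives $\mathbb E\,\pi(c\mid Y)\to0$.

On group $k$, the posterior mean $\hat\theta$ equals $\pi(k\mid Y)\lambda Y_k/(1+\lambda)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle\hat\theta,\theta\rangle\le\mathbb E\{\pi(c\mid Y)\|Y_c\|\|\theta\|\}=o(L).$$
The Bayes risk of the whole matrix is therefore $(1-o(1))nL\lambda$. The hypotheses give $D+2H\sim nL(\mathrm e^2-2)$. Let $\lambda\uparrow\mathrm e^2-1$. ∎
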